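\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{A}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\csp}{\overline{sp}}
\newcommand{\bS}{\mathbb S}
\newcommand{\bD}{\mathbb D}
\newcommand{\bW}{\mathbb W}
\newcommand{\bH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Canonical Decomposition with Infinitely Many Static Factors:\\
When Weak Factors are Summable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gersing, Barigozzi, Rust and Deistler split a stationary panel into a static common, a weak common and a dynamic idiosyncratic component. Their theorem needs finitely many pervasive static factors, which can fail already for AR(1) loadings. We extend it to panels whose loadings depend analytically on a parameter in a compact set, so that the number of static factors may be infinite. Their theorem is the case of a one-point parameter set. For dynamic factor models with such loadings, including ARMA and fractional ones, we also strengthen the conclusion. The variances of the weak common components are summable over the infinite cross-section, and the strengths of the weak factors decay at an optimal stretched-exponential rate. Finally, we find the exact smoothness required: within Denjoy--Carleman classes, the decomposition always exists if and only if the class is quasianalytic.
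\end{abstract}

\section{Introduction}

Let $(y_{it}:i\in\mathbb N,t\in\mathbb Z)$ be a zero-mean, covariance stationary panel. The static factor model of \citet{CR} writes it as
\begin{equation}\label{eq:static}
y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},
\end{equation}
with $r<\infty$ pervasive factors $F_t$ and a remainder whose covariance eigenvalues stay bounded as the cross-section grows. The Generalised Dynamic Factor Model (GDFM) of \citet{FHLR} and \citet{FL} writes it as
\begin{equation}\label{eq:gdfm}
y_{it}=\chi_{it}+\xi_{it}=k_i(L)\varepsilon_t+\xi_{it},\qquad k_i(L)=\sum_{j\ge0}K_i(j)L^j,
\end{equation}
with $q<\infty$ common shocks $\varepsilon_t$ and a remainder whose spectral eigenvalues stay bounded. \citet[Theorem 5]{GBRD} prove that a panel which has \emph{both} structures has a unique canonical decomposition
\begin{equation}\label{eq:canon}
y_{it}=C_{it}+e^\chi_{it}+\xi_{it}.
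\end{equation}
Its middle term, the weak common component $e^\chi_{it}=\chi_{it}-C_{it}$, is statically idiosyncratic: the covariance matrix $\Gamma^n_{e^\chi}$ of its first $n$ coordinates has eigenvalues bounded in $n$.

The requirement $r<\infty$ excludes many of the models for which the GDFM was designed. It fails for $k_i(L)=(1-\alpha_iL)^{-1}$ when the $\alpha_i$ are dense in an interval. Infinite-dimensional factor spaces of this kind are the subject of \citet{FHLZ15,FHLZ17} and, with long memory, of \citet{WH}. Following \citet{HL}, \citet{BH} define $C_{it}$ and $\chi_{it}$ as projections for every stationary panel, but their bound on the eigenvalues of the static residual again assumes $r<\infty$. So does the distributed lag approach of \citet{G}. Some assumption is unavoidable, since the residual need not be idiosyncratic even if $q=1$ and the loadings decay geometrically (Example \ref{ex:fail}).

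Our main contribution is a canonical decomposition that allows $r=\infty$ (Theorem \ref{thm:main}). We replace \eqref{eq:static} by
\begin{equation}\label{eq:analytic}
y_{it}=\lambda_i\Phi_t(x_i)+u_{it},
\end{equation}
where the random vector $\Phi_t(x)$ is analytic in $x$, the parameters $x_i$ lie in a compact subset of $\mathbb R^d$, and $(u_{it})$ is statically idiosyncratic. The row vectors $\lambda_i$ and the positions of the $x_i$ are arbitrary. When $\Phi_t$ does not depend on $x$, we recover the theorem of \citet{GBRD}.

Two further questions arise. How large can the weak common component be? And is analyticity the right condition?

On the first, suppose that the loadings in \eqref{eq:gdfm} themselves come from an analytic family. Then the bound on the largest eigenvalue improves to (Theorem \ref{thm:size})
\begin{equation}\label{eq:intro}
\sum_{i=1}^\infty\E\big[(e^\chi_{it})^2\big]<\infty,\qquad
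\sup_n\mu_j(\Gamma^n_{e^\chi})\le\kappa_1\exp(-\kappa_2j^{1/d}),
\end{equation}
where $\mu_j$ is the $j$-th largest eigenvalue. For ARMA loadings the decay is geometric, with a rate that we determine exactly. If moreover $r<\infty$, we bound the sum explicitly (Theorem \ref{thm:arma}).

On the second, both existence and summability hold throughout a Denjoy--Carleman smoothness class if and only if the class is quasianalytic (Theorem \ref{thm:qa}). Furthermore, in any class of loadings, existence for all panels is equivalent to summability for all panels (Proposition \ref{prop:equiv}).

The proofs study the random variables whose covariances with the panel are square-summable. A canonical decomposition exists precisely when they form a closed space, and we deduce closedness from Cartan's theorem on modules of holomorphic germs. The idea of treating the germs that are square-integrable against a weight as a module is borrowed from the theory of multiplier ideals \citep{N}. The quasianalytic case uses the resolution of singularities of \citet{BM}.

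Section \ref{sec:rep} sets up the framework, proves the decomposition and bounds the weak common component. Section \ref{sec:sharp} treats sharpness, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\paragraph{Basic notation.}
$L_2$ is the real Hilbert space of zero-mean square-integrable random variables, with $\ip uv=\E[uv]$. We write $\csp$ for the closed span and $P_{\mathbb M}$ for the orthogonal projection on $\mathbb M$. For a sequence $z=(z_i)$ in $L_2$, $\Gamma^n_z$ is the covariance matrix of $(z_1,\dots,z_n)'$, and
\[
\bar\mu_j(z):=\sup_{n\ge j}\mu_j(\Gamma_z^n),\qquad V(z):=\sum_{i=1}^\infty\|z_i\|^2\le\sum_{j=1}^\infty\bar\mu_j(z).
\]
For a stationary panel these quantities refer to any one date. The non-zero eigenvalues of $\Gamma_z^n$ are those of the quadratic form $w\mapsto\sum_{i\le n}\ip w{z_i}^2$. The letter $\kappa$, with or without a subscript, denotes a finite positive constant that may depend on the panel.

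\section{Representation theory}\label{sec:rep}

\subsection{Aggregation of stationary double sequences}

\paragraph{The two factor structures.}
A sequence $z$ is \emph{statically idiosyncratic} if $\bar\mu_1(z)<\infty$. Equivalently, $\sum_i\ip w{z_i}^2\le\kappa\|w\|^2$ for all $w\in L_2$. Our first three assumptions are those of \citet{GBRD}.

\begin{assumption}[Stationarity]\label{A1}
For each $n$, the process $(y_{1t},\dots,y_{nt})'$ has entries in $L_2$, is weakly stationary and has a spectral density $f^n_y$, normalised by $\Gamma_y^n=(2\pi)^{-1}\int_{-\pi}^\pi f_y^n(\theta)d\theta$.
\end{assumption}

Such a panel is \emph{dynamically idiosyncratic} if $\sup_n\mu_1(f^n_y(\theta))$ is essentially bounded. It is then statically idiosyncratic as well.

\begin{assumption}[Finitely Many Static Factors]\label{A2}
Equation \eqref{eq:static} holds with $F_t$ orthonormal of dimension $r<\infty$, $\E[F_te_{it}]=0$, $\bar\mu_1(e)<\infty$ and, if $r>0$, $\bar\mu_r(C)=\infty$.
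\end{assumption}

\begin{assumption}[Dynamic Factor Structure]\label{A3}
Equation \eqref{eq:gdfm} holds with $q$-dimensional orthonormal white noise $(\varepsilon_t)$, square-summable filters $k_i$, and $\sup_n\mu_q(f_\chi^n(\theta))=\infty$ a.e. The panel $(\xi_{it})$ is dynamically idiosyncratic and orthogonal to $(\varepsilon_t)$ at all leads and lags.
\end{assumption}

\paragraph{Aggregation spaces.}
For a countable family $z=(z_i)$ in $L_2$, let $\bS(z)$ be the set of mean-square limits of sums $\sum_ic_i^{(k)}z_i$, where the weights are finitely supported and $\sum_i(c_i^{(k)})^2\to0$ as $k\to\infty$. Applied to $(y_{it})_i$ for fixed $t$, this gives the static aggregation space $\bS_t(y)$. Applied to the whole array $(y_{it})_{i,t}$, it gives the dynamic aggregation space $\bD(y)\supseteq\bS_t(y)$. Both are closed subspaces. Under A\ref{A1}, put
\begin{equation}\label{eq:proj}
C_{it}=P_{\bS_t(y)}y_{it},\quad \chi_{it}=P_{\bD(y)}y_{it},\quad e_{it}=y_{it}-C_{it},\quad \xi_{it}=y_{it}-\chi_{it},\quad e^\chi_{it}=\chi_{it}-C_{it}.
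\end{equation}
The time shift is unitary, maps $\bS_t(y)$ onto $\bS_{t+1}(y)$ and preserves $\bD(y)$. Hence these five panels satisfy A\ref{A1}. The inclusion of the two spaces gives $e_{it}^\chi=P_{\bD(y)}e_{it}$, $\xi_{it}=(I-P_{\bD(y)})e_{it}$ and
\begin{equation}\label{eq:orth}
\E[C_{it}e^\chi_{jt}]=\E[C_{it}\xi_{js}]=\E[e^\chi_{it}\xi_{js}]=0\qquad\text{for all }i,j,s,t.
\end{equation}
\citet{FL} show that under A\ref{A3} the components $\chi_{it}$ and $\xi_{it}$ in \eqref{eq:gdfm} are those in \eqref{eq:proj}.

To allow infinitely many factors, we need a notion of pervasiveness that does not refer to an $r$-th eigenvalue.

\begin{definition}[Statically Pervasive]
The space of weakly loaded variables of a sequence $z$ is
\[
\bW(z):=\Big\{w\in L_2:\sum_i\ip w{z_i}^2<\infty\Big\}.
\]
The sequence is statically pervasive if $\bW(z)\cap\csp(z)=\{0\}$.
\end{definition}

Suppose that a finite-dimensional space meets $\bW(z)$ only in $0$. On its unit sphere, the continuous functions $\sum_{i\le n}\ip w{z_i}^2$ increase to infinity pointwise, hence uniformly by compactness. Thus, if $0<\dim\csp(z)=r<\infty$, pervasiveness means $\bar\mu_r(z)=\infty$, as in A\ref{A2}.

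\begin{definition}[Canonical Decomposition]
A canonical decomposition is any representation \eqref{eq:canon} with $\xi_{it}=y_{it}-P_{\bD(y)}y_{it}$ that satisfies \eqref{eq:orth} and in which, at each date, the first term is statically pervasive and the other two are statically idiosyncratic.
\end{definition}

The next lemma translates standard facts on adjoints and closability into this language. Compare the splitting of a quadratic form into regular and singular parts in \citet{S}.

\begin{lemma}[Closedness Criterion]\label{lem:dual}
Let $z$ be a sequence in $L_2$.
\begin{itemize}
\item[(i)] $\bS(z)=\bW(z)^\perp$, and $(P_{\bS(z)}z_i)$ is statically pervasive.
\item[(ii)] If $u$ is statically idiosyncratic, then $\bW(z+u)=\bW(z)$ and $\bS(z+u)=\bS(z)$.
\item[(iii)] One can write $z=C+e$, with $C$ statically pervasive, $e$ statically idiosyncratic and $C_i\perp e_j$ for all $i,j$, if and only if $\bW(z)$ is closed. Necessarily $C_i=P_{\bS(z)}z_i$.
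\end{itemize}
\end{lemma}

\begin{proof}
Let $G\subset\ell^2\oplus L_2$ consist of the pairs $(c,\sum_ic_iz_i)$ with $c$ finitely supported. Then $s\in\bS(z)$ if and only if $(0,s)\in\overline G=G^{\perp\perp}$. The space $G^\perp$ consists of the pairs $(-(\ip w{z_i})_i,w)$ with $w\in\bW(z)$. Hence $\bS(z)=\bW(z)^\perp$. For $w\in\bS(z)$ we have $\ip w{P_{\bS(z)}z_i}=\ip w{z_i}$, which is square-summable only if $w=0$. This proves (i). Part (ii) follows from (i) and $\bW(u)=L_2$.

If $\bW(z)$ is closed, the uniform boundedness principle gives $\sum_i\ip w{z_i}^2\le\kappa\|w\|^2$ on $\bW(z)$. So $z_i-P_{\bS(z)}z_i=P_{\bW(z)}z_i$ is statically idiosyncratic. Conversely, let $z=C+e$ be as in (iii). A variable lies in $\bW(C)$ exactly when its projection on $\csp(C)$ does. Therefore $\bW(z)=\bW(C)=\csp(C)^\perp$, which is closed. It follows that $\bS(z)=\csp(C)$, and orthogonality identifies $C_i$.
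\end{proof}

We shall also use that $\Gamma^n_{Pz}\le\Gamma^n_z$ for every orthogonal projection $P$.

\subsection{The canonical decomposition with any number of static factors}

\begin{definition}[Analytic Sequence]\label{def:an}
A sequence $a$ in $L_2$ is analytic with $d$ parameters if $a_i=\lambda_i\Phi(x_i)$, where $\lambda_i\in\mathbb R^{1\times m}$ for some finite $m$, all $x_i$ lie in a compact set $X\subset\mathbb R^d$, and $\Phi$ is a holomorphic map from a neighbourhood of $X$ in $\mathbb C^d$ to $(L_2+\iota L_2)^m$ that is real at real points.
\end{definition}

\begin{assumption}[Analytic Static Structure]\label{A4}
$y_{i0}=a_i+u_i$, where $a$ is analytic and $u$ is statically idiosyncratic.
\end{assumption}

No orthogonality between $a$ and $u$ is required. A constant map $\Phi=F_0$ shows that A\ref{A2} implies A\ref{A4}.

We use Cartan's closure theorem \citep[Theorem 6.3.5]{H90}, which reads as follows. Let $\mathcal O_x$ be the ring of germs of holomorphic functions at $x\in\mathbb C^d$, and let $\mathcal M$ be any submodule of $\mathcal O_x^m$. If holomorphic maps converge uniformly on a fixed neighbourhood of $x$ and their germs lie in $\mathcal M$, then so does the germ of their limit.

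\begin{lemma}[Automatic Boundedness]\label{lem:cartan}
Let $U\subset\mathbb C^d$ be open, $X\subset U$ compact, $x_i\in X$ and $\lambda_i\in\mathbb R^{1\times m}$. For a bounded holomorphic $\phi:U\to\mathbb C^m$, put $\|\phi\|_U=\sup_U\|\phi\|$ and $N(\phi)=\sum_i|\lambda_i\phi(x_i)|^2$. There is a constant $\kappa$ such that $N(\phi)<\infty$ implies $N(\phi)\le\kappa\|\phi\|_U^2$.
\end{lemma}

\begin{proof}
For $x\in X$, let $\mathcal M_x$ be the set of germs $\phi\in\mathcal O_x^m$ such that
\[
\sum_{i:\,x_i\in O}|\lambda_i\phi(x_i)|^2<\infty\quad\text{for some neighbourhood $O$ of $x$}.
\]
This set is closed under addition. It is also closed under multiplication by scalar germs, since these are bounded near $x$. So it is a submodule.

By compactness of $X$, $N(\phi)<\infty$ if and only if the germ of $\phi$ lies in $\mathcal M_x$ for every $x\in X$. Cartan's theorem therefore shows that $\{\phi:N(\phi)<\infty\}$ is closed under $\|\cdot\|_U$, so it is a Banach space. On it, the bounded linear maps $\phi\mapsto(\lambda_i\phi(x_i))_{i\le n}\in\ell^2$ are pointwise bounded in $n$. The uniform boundedness principle completes the proof.
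\end{proof}

\begin{proposition}[The Residual of an Analytic Sequence]\label{prop:key}
If $a$ is analytic with $d\ge1$ parameters, then $\bW(a)$ is closed, and $g_i:=a_i-P_{\bS(a)}a_i$ satisfies $\bar\mu_j(g)\le\kappa_1\exp(-\kappa_2j^{1/d})$ for all $j$. In particular, $V(g)<\infty$.
\end{proposition}

\begin{proof}
Let $U\supset X$ be any open set on which $\Phi$ is holomorphic and bounded. For $w\in L_2$ put $\phi_w(x)=\E[w\Phi(x)]$, so that $\ip w{a_i}=\lambda_i\phi_w(x_i)$. By Lemma \ref{lem:cartan},
\begin{equation}\label{eq:key}
\sum_i\ip w{g_i}^2=\sum_i\ip w{a_i}^2\le\kappa\|\phi_w\|^2_U\qquad\text{for all }w\in\bW(a).
\end{equation}
Since $\|\phi_w\|_U\le\kappa\|w\|$, Fatou's lemma shows that $\bW(a)$ is closed. Hence $g_i\in\bW(a)$, and the eigenvalues of $\Gamma_g^n$ can be computed by the min--max principle inside $\bW(a)$. In particular, $\bar\mu_1(g)<\infty$.

Choose $\eta>0$ such that $\Phi$ is holomorphic near every closed polydisc of radius $2\eta$ centred in $X$. Take for $U$ a union of $J$ open polydiscs of radius $\eta$, centred in $X$, that cover $X$. At each centre, the Taylor coefficient of $\Phi$ of multi-index $\beta$ is a real random vector. By Cauchy's estimates its norm is at most $\kappa(2\eta)^{-|\beta|}$.

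Let $w$ be orthogonal to the entries of all coefficients with $\max_s\beta_s<h$, at all $J$ centres. These are at most $mJh^d$ linear constraints, and they imply
\[
\|\phi_w\|_U\le\kappa\|w\|\sum_{\beta:\,\max_s\beta_s\ge h}2^{-|\beta|}\le\kappa\, d\,2^{d-h}\|w\|.
\]
Now \eqref{eq:key} gives $\bar\mu_{mJh^d+1}(g)\le\kappa4^{-h}$ for every $h\ge1$. The claim follows because $\bar\mu_j(g)$ is non-increasing in $j$.
\end{proof}

Our first main result follows.

\begin{theorem}[The Canonical Decomposition for $r\le\infty$]\label{thm:main}
Under A\ref{A1} and A\ref{A4} the following holds.
\begin{enumerate}
\item The projections \eqref{eq:proj} form a canonical decomposition. In particular, $(e_{it})$ and $(e^\chi_{it})$ are statically idiosyncratic.
\item There is no other canonical decomposition.
\item The dimension $r:=\dim\bS_t(y)\in\{0,1,\dots,\infty\}$ equals the number of indices $j$ with $\bar\mu_j(y)=\infty$. It is finite if and only if A\ref{A2} holds.
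\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual}(ii) and Proposition \ref{prop:key}, $\bW((y_{i0})_i)=\bW(a)$ is closed. Lemma \ref{lem:dual}(iii) shows that $(C_{i0})$ is statically pervasive and $(e_{i0})$ is statically idiosyncratic. The projections $(e^\chi_{i0})$ and $(\xi_{i0})$ of $(e_{i0})$ are then statically idiosyncratic too. Stationarity and \eqref{eq:orth} give part 1.

In any canonical decomposition, the sum of the last two terms is statically idiosyncratic and contemporaneously orthogonal to the first. Lemma \ref{lem:dual}(iii) then identifies the first term. This proves part 2, without using A\ref{A4}.

For finite $j\le r$, a $j$-dimensional subspace of $\bS_0(y)$ meets $\bW((y_{i0})_i)$ only in $0$, so $\bar\mu_j(y)=\infty$. If $r<\infty$, then $\Gamma_y^n=\Gamma_C^n+\Gamma_e^n$ gives $\bar\mu_{r+1}(y)\le\bar\mu_1(e)<\infty$, and the shifts of an orthonormal basis of $\bS_0(y)$ serve as factors in A\ref{A2}. Conversely, under A\ref{A2} only finitely many $\bar\mu_j(y)$ are infinite.
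\end{proof}

\begin{rem}[Relation to the finite case]
Under A\ref{A1}--A\ref{A3}, parts 1 and 2 are the existence and uniqueness statements of \citet[Theorem 5]{GBRD}. There the bound on $\Gamma^n_{e^\chi}$ is inherited from the assumed bound on $\Gamma_e^n$. Under A\ref{A4} that bound has to be proved, and there need not be any gap between diverging and bounded eigenvalues of $\Gamma^n_y$ at a fixed index.
\end{rem}

\subsection{The size of the weak common component}

Assumption A\ref{A4} allows $u$ to contain any statically idiosyncratic part of $\chi$. Much more can be said when the whole common part is parametric.

\begin{assumption}[Analytic Common Part]\label{A5}
$y_{it}=a_{it}+u_{it}$, where the two panels satisfy A\ref{A1} and are orthogonal at all leads and lags, $(a_{i0})$ is analytic with $d\ge1$ parameters, and $(u_{it})$ is dynamically idiosyncratic.
\end{assumption}

This implies A\ref{A1} and A\ref{A4}. The leading case is a GDFM with $a=\chi$ and $u=\xi$.

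\begin{theorem}[Summability of the Weak Common Component]\label{thm:size}
Under A\ref{A5} the following holds.
\begin{enumerate}
\item $V(e^\chi)<\infty$, and $\bar\mu_j(e^\chi)\le\kappa_1\exp(-\kappa_2j^{1/d})$ for all $j$.
\item The function $\sup_n\mu_1(f^n_e(\theta))$ is integrable. The same is true for $e^\chi$ and $\xi$.
\item $\bD(y)=\csp(C_{it}:i\in\mathbb N,t\in\mathbb Z)$. If A\ref{A3} also holds, then $q\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
A finite sum $\sum c_{it}u_{it}$ has variance at most $\kappa\sum c_{it}^2$. Hence $\bS_t(y)=\bS_t(a)$ and $\bD(y)=\bD(a)$, and both spaces are orthogonal to $u$. With $g_{it}=a_{it}-P_{\bS_t(a)}a_{it}$ we obtain
\[
a_{it}=C_{it}+g_{it},\qquad e_{it}=g_{it}+u_{it},\qquad e^\chi_{it}=P_{\bD(y)}g_{it}.
\]
Thus $\Gamma^n_{e^\chi}\le\Gamma^n_g$, and Proposition \ref{prop:key} gives part 1.

Let $\gamma(\theta)=\sup_n\tr f^n_g(\theta)$. By monotone convergence its integral is $2\pi V(g)<\infty$. Part 2 follows from $f^n_{e^\chi}+f^n_\xi=f^n_e=f^n_g+f^n_u$.

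For part 3, let $Q$ be the projection on the orthogonal complement of $\csp(C_{it}:i,t)$ in $\csp(a_{it}:i,t)$. It commutes with the time shift. Let $z\in\bD(a)$ be orthogonal to all $C_{it}$, and write $z=\lim_k\sum c^{(k)}_{it}a_{it}$ with weights tending to $0$ in $\ell^2$. Then
\[
z=Qz=\lim_kz_k,\qquad z_k:=Q\sum_{i,t} c_{it}^{(k)}g_{it}.
\]
The stationary process generated by $z_k$ has spectral density at most $\gamma(\theta)\sum_i|\sum_tc_{it}^{(k)}e^{\iota t\theta}|^2$. This bound tends to $0$ in measure, because $\gamma$ is finite a.e.\ and the second factor tends to $0$ in $L^1$. Since $z_k\to z$ in mean square, these densities also converge in $L^1$ to that of $z$. So $z=0$.

Finally, suppose that A\ref{A3} holds and $r<\infty$. Then $f^n_C$ has rank at most $r$, and $f_y^n\le2f_C^n+2f_e^n$. By part 2, $\sup_n\mu_{r+1}(f_y^n(\theta))<\infty$ a.e. Since $\mu_q(f^n_y(\theta))$ diverges a.e., we get $q\le r$.
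\end{proof}

\begin{rem}[What A\ref{A5} rules out]
None of the three parts follows from A\ref{A1}--A\ref{A3}. All of them fail for $\chi_{it}=\varepsilon_{t-i+1}$, which has $q=1$ and $r=0$ \citep[Example 1]{GBRD}. Theorem \ref{thm:size} shows that such behaviour cannot occur in a compact analytic family of loadings, however the parameters are placed.
\end{rem}

We now specialise to rational loadings of the kind used by \citet{FHLZ17}.

\begin{assumption}[Rational Loadings]\label{A6}
A\ref{A1} and A\ref{A3} hold, and there are $p\ge1$ and $\rho\in(0,1)$ such that $k_i(z)=B_i(z)/A_i(z)$. Here $B_i$ is a real $1\times q$ polynomial of degree less than $p$, and $A_i(z)=\prod_{l=1}^p(1-\alpha_{il}z)$ is a real polynomial with $|\alpha_{il}|\le\rho$.
\end{assumption}

Since $\alpha_{il}=0$ is allowed, this covers all ARMA loadings of bounded orders with autoregressive roots uniformly outside the unit circle. The next theorem is proved in Appendix \ref{app:arma}.

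\begin{theorem}[The Weak Common Component under Rational Loadings]\label{thm:arma}
Under A\ref{A6} the following holds.
\begin{enumerate}
\item A\ref{A5} is satisfied, and $\limsup_{j\to\infty}\bar\mu_j(e^\chi)^{1/j}\le\rho^{2/q}$.
\item If $r<\infty$, the static factors are rational filters of $(\varepsilon_t)$, the panels $(e^\chi_{it})$ and $(e_{it})$ are dynamically idiosyncratic, and
\begin{equation}\label{eq:explicit}
V(e^\chi)\le\bar\mu_1(e^\chi)\Big\{r(p-1)+q\Big(2p\,\frac{1+\rho}{1-\rho}-1\Big)\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus the ARMA form of the static factors, which \citet{G} assumes when motivating distributed lags, is a consequence of A\ref{A2} and A\ref{A6}.

\begin{example}[Infinitely many pervasive and infinitely many weak factors]
Let $q=1$, let $(\alpha_i)$ be dense in $[0,1/2]$, and put
\[
\chi_{2i-1,t}=(1-\alpha_iL^2)^{-1}\varepsilon_t,\qquad \chi_{2i,t}=i^{-1}(1-\alpha_iL^2)^{-1}\varepsilon_{t-1}.
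\]
After adding a dynamic idiosyncratic component, A\ref{A6} holds with $p=2$. A variable $\sum_{j\ge0}w_j\varepsilon_{-j}$ is weakly loaded if and only if $\sum_jw_{2j}\alpha^j$ vanishes on $[0,1/2]$, that is, if and only if all $w_{2j}$ are zero. So $\bS_t(y)=\csp(\varepsilon_t,\varepsilon_{t-2},\dots)$ and A\ref{A2} fails. The weak common components $e^\chi_{2i,t}=\chi_{2i,t}$ span an infinite-dimensional space as well.
\end{example}

\begin{example}[Heterogeneous long memory]
As in the ARFIMA specification of \citet{WH}, multiply the $l$-th entry of $B_i/A_i$ by $(1-z)^{-\delta_{il}}$, with $0\le\delta_{il}\le\bar\delta<1/2$. Parametrise the functions $z^s(1-z)^{-\delta_l}/A(z)$ by $\delta_1,\dots,\delta_q$ and the coefficients of $A$. For $|z|=1$ and $z\ne1$, they are holomorphic in a complex neighbourhood of the parameter set. There they are dominated by the square-integrable function $\kappa|1-z|^{-\delta'}$, for some $\delta'<1/2$. Hence a GDFM with these loadings satisfies A\ref{A5} with $d=p+q$, and Theorems \ref{thm:main} and \ref{thm:size} apply.
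\end{example}

\subsection{Consequences for impulse responses}

Assume A\ref{A3} and A\ref{A5}. Since $\bS_t(y)=\bS_t(\chi)$, the static common component has a one-sided expansion $C_{it}=\sum_{j\ge0}K^C_i(j)\varepsilon_{t-j}$. Theorem \ref{thm:size} gives
\[
\sum_{i=1}^\infty\sum_{j=0}^\infty\|K_i(j)-K_i^C(j)\|^2=V(e^\chi)<\infty.
\]
So for each $\delta>0$, at most $V(e^\chi)/\delta$ series in the infinite panel have a squared discrepancy above $\delta$ between their static and dynamic responses.

This is compatible with the sizeable weak common components that \citet{GBRD} find in finite panels. The constant $V(e^\chi)$ may be large, and any given series may be one of the exceptions. However, if a static model with finitely many factors misses a non-vanishing amount of common variance in infinitely many series, then it must omit pervasive factors.

\section{Sharpness of the assumptions and of the rates}\label{sec:sharp}

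\subsection{A family of test panels}

Write $\bH_t=\csp(\varepsilon_{ls}:l\le q,s\le t)$. Let $v$ be a sequence in $\bH_{-1}$ such that $\varepsilon_{l,-j}\in\bW(v)$ for all $l$ and all $j\ge1$. Its \emph{test panel} is defined as follows. Put $\chi_{2i,0}=v_i$, and let $\chi_{2i-1,0}$ run cyclically through the entries of $\varepsilon_0$. Extend to all dates by the time shift, and add an orthonormal array $(\xi_{it})$ orthogonal to $(\varepsilon_t)$.

Then A\ref{A1} and A\ref{A3} hold, with $\mu_q(f^n_\chi(\theta))\ge\lfloor n/(2q)\rfloor$. The space $\bS_0(y)\subset\bH_0$ contains the entries of $\varepsilon_0$, and by Lemma \ref{lem:dual} it is orthogonal to $\bH_{-1}$. Therefore $e^\chi_{2i,0}=v_i$ and $e^\chi_{2i-1,0}=0$, so that
\[
\bar\mu_j(e^\chi)=\bar\mu_j(v)\quad\text{for all }j.
\]
The projections \eqref{eq:proj} are the only candidate for a canonical decomposition. Hence none exists if $\bar\mu_1(v)=\infty$.

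\begin{example}[Neither bound in A\ref{A6} can be dropped]\label{ex:fail}
Take $q=1$. First let $v$ list $2^{-j}\varepsilon_{-j}$ exactly $8^j$ times, for each $j\ge1$. The loadings are monomials of unbounded degree with $|K_i(j)|\le2^{-j}$, and $\bar\mu_1(v)=\infty$. With $4^j$ repetitions instead, A\ref{A2} holds but $\bar\mu_j(e^\chi)=1$ for every $j$.

Next let $v$ list $(1-\alpha_j^2)^{1/2}(1-\alpha_jL)^{-1}\varepsilon_{-1}$ exactly $j$ times, where $\alpha_j=1-2^{-j}$. Each lag of $\varepsilon$ is weakly loaded, because $\sum_jj(1-\alpha_j^2)<\infty$. The orders are now bounded. But each $v_i$ has unit variance, so again $\bar\mu_1(v)=\infty$.
\end{example}

\begin{example}[The rates are attained]
Fix $d,q\ge1$, $\rho\in(0,1)$ and a bijection $\nu:\mathbb N^d\to\mathbb N$, where $\mathbb N=\{1,2,\dots\}$ and $\nu$ is the identity if $d=1$. Put
\[
\Phi_l(x)=\sum_{\beta\in\mathbb N^d}\rho^{|\beta|}\prod_{s=1}^d\cos(\beta_sx_s)\,\varepsilon_{l,-\nu(\beta)},\qquad l\le q.
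\]
This is holomorphic for $\max_s|\operatorname{Im}x_s|<\log(1/\rho)$. Let $v$ list the variables $N^{-1-d/2}\Phi_l(x)$ for $l\le q$, $N\ge1$ and $x\in(2\pi/N)\{1,\dots,N\}^d$. Then $V(v)<\infty$, and the test panel satisfies A\ref{A5} with $d$ parameters.

Let $w$ lie in the span of the $qh^d$ variables $\varepsilon_{l,-\nu(\beta)}$ with $\max_s\beta_s\le h$. In $\sum_i\ip w{v_i}^2$ keep only the terms with $N=2h+1$. Orthogonality of the cosines on this grid gives
\[
\bar\mu_{qh^d}(e^\chi)\ge2^{-d}(2h+1)^{-2}\rho^{2dh}.
\]
So the exponent $1/d$ in Theorem \ref{thm:size} cannot be increased. For $d=1$ the filter of $\Phi_l(x)$ is $(\rho z\cos x-\rho^2z^2)/(1-2\rho z\cos x+\rho^2z^2)$. Then A\ref{A6} holds with $p=3$, and the rate $\rho^{2/q}$ in Theorem \ref{thm:arma} is attained.
\end{example}

\subsection{The exact smoothness threshold}

Let $M=(M_k)_{k\ge0}$ be non-decreasing and logarithmically convex, with $M_0=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth Hilbert-valued map $\Phi$ on an open subset of $\mathbb R^d$ is in the Denjoy--Carleman class $\mathcal C^M$ if, on each compact set,
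\[
\|\partial^\beta\Phi\|\le\kappa^{|\beta|+1}|\beta|!\,M_{|\beta|}\quad\text{for all }\beta.
\]
The choice $M_k=1$ gives the analytic maps. By the Denjoy--Carleman theorem, the class is \emph{quasianalytic}, meaning that Taylor series determine germs, if and only if
\begin{equation}\label{eq:DC}
\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty.
\end{equation}
Let A\ref{A4}$^M$ and A\ref{A5}$^M$ be the assumptions obtained by requiring in Definition \ref{def:an} only that $\Phi$ be of class $\mathcal C^M$ on a real neighbourhood of $X$. The next two results are proved in Appendix \ref{app:sharp}.

\begin{theorem}[Quasianalyticity is Necessary and Sufficient]\label{thm:qa}
For every such $M$, these three statements are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{eq:DC} holds;
\item[(ii)] every panel satisfying A\ref{A1} and A\ref{A4}$^M$ has a canonical decomposition;
\item[(iii)] every panel satisfying A\ref{A5}$^M$ has $V(e^\chi)<\infty$.
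\end{itemize}
Under (i), Theorems \ref{thm:main} and \ref{thm:size} extend to A\ref{A4}$^M$ and A\ref{A5}$^M$, except for the rate of decay of $\bar\mu_j(e^\chi)$. If (i) fails, then (ii) and (iii) fail for a GDFM with $q=d=1$.
\end{theorem}

The link between existence and summability does not depend on smoothness.

\begin{proposition}[Existence and Summability over a Model Class]\label{prop:equiv}
Let $\mathcal K$ be any set of square-summable one-sided $1\times q$ filters. Consider all panels satisfying A\ref{A1} and A\ref{A3} with $k_i\in\mathcal K$ for every $i$. They all have a canonical decomposition if and only if they all satisfy $V(e^\chi)<\infty$.
\end{proposition}

\section{Conclusions}\label{sec:conc}

The canonical decomposition does not need finitely many static factors. It holds for loadings drawn from a compact quasianalytic family, and within the Denjoy--Carleman scale no weaker smoothness suffices. When the whole common part is of this form, there may be infinitely many weak factors, but the variance they contribute to the entire panel is finite.

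These are population results, and the constants in Theorem \ref{thm:size} are not explicit. We have not addressed the estimation of the decomposition when $r=\infty$.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:arma}}\label{app:arma}

We identify $k(L)\varepsilon_0\in\bH_0$ with the row-valued power series $k(z)=\sum_jk[j]z^j$. The lag operator $L$ is then multiplication by $z$, and its adjoint on $\bH_0$ is $(L^*k)[j]=k[j+1]$. For a real polynomial $A(z)=\prod_{l=1}^D(1-\alpha_lz)$ with $|\alpha_l|\le\rho$, put $A^\sharp(z)=z^DA(1/z)$. The coefficient of $z^{D+j}$ in $Ak$ equals $(A^\sharp(L^*)k)[j]$. Hence
\begin{equation}\label{eq:ann}
k=B/A\ \text{ with }\deg B<D\quad\Longleftrightarrow\quad A^\sharp(L^*)k=0.
\end{equation}

\subsection{Preliminary lemmas}

The first lemma is an instance of volume sampling \citep[see][]{DW}. The second is a Bernstein-type inequality for rational functions \citep[compare][Chapter 7]{BE}.

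\begin{lemma}\label{lem:vol}
Let $\Lambda$ be $n\times r$ with $G=\Lambda'\Lambda$ invertible, and let $g\in L_2^n$. There is a set $I$ of $r$ rows such that $\Lambda_I$ is invertible and $\E\|\Lambda_I^{-1}g_I\|^2\le\tr(G^{-1})\E\|g\|^2$, where the norms are Euclidean.
\end{lemma}

\begin{proof}
Let $\Lambda^{(s)}$ be $\Lambda$ with its $s$-th column replaced by $g$. Cramer's rule and the Cauchy--Binet formula give
\[
\sum_{I:\,\det\Lambda_I\ne0}(\det\Lambda_I)^2[\Lambda_I^{-1}g_I]_s^2\le\det(\Lambda^{(s)\prime}\Lambda^{(s)})\le\|g\|^2[G^{-1}]_{ss}\det G.
\]
The last step holds because $[G^{-1}]_{ss}\det G$ is the Gram determinant of the other columns. Sum over $s$, take expectations, and use $\sum_I(\det\Lambda_I)^2=\det G$.
\end{proof}

\begin{lemma}\label{lem:lag}
Let $\ell=B/A$ with $A$ and $B$ as in A\ref{A6}, and put $\tau=p(1+\rho)/(1-\rho)$. Then $\sum_j(j+1)\|\ell[j]\|^2\le\tau\sum_j\|\ell[j]\|^2$.
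\end{lemma}

\begin{proof}
Put $\Theta=A^\sharp/A=\prod_l(z-\bar\alpha_l)/(1-\alpha_lz)$ and $\tilde\ell(z)=z^{p-1}B(1/z)/A(z)$. The latter is again a power series, and $z\ell(z)=\Theta(z)\tilde\ell(1/z)$. On the unit circle, $|\Theta|=1$ and
\[
\frac{z}{\Theta}\frac{d\Theta}{dz}=\sum_l\frac{1-|\alpha_l|^2}{|1-\alpha_lz|^2}\le\tau.
\]
Apply $z\,d/dz$ to the identity for $z\ell(z)$, and take the inner product with $z\ell(z)$ over $z=e^{\iota\theta}$. This yields
\[
\sum_j(j+1)\|\ell[j]\|^2=\frac1{2\pi}\int_{-\pi}^\pi\frac z\Theta\frac{d\Theta}{dz}\,\|\ell(z)\|^2d\theta-\sum_jj\|\tilde\ell[j]\|^2\le\tau\sum_j\|\ell[j]\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of part 1}

Let $X\subset\mathbb R^p$ be the compact set of coefficient vectors $x$ of the admissible denominators $A_x$. Fix $\sigma\in(\rho,1)$. For $x\in X$ and $|z|\le1/\sigma$ we have $|A_x(z)|\ge(1-\rho/\sigma)^p$. Half of this bound holds for $x$ in some complex neighbourhood $U$ of $X$. The $j$-th coefficient of $1/A_x$ is a polynomial in $x$, and by Cauchy's estimates it is bounded by $\kappa\sigma^j$ on $U$. Hence
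\[
\Phi(x)=\big(A_x(L)^{-1}\varepsilon_{l,-s}:\ l\le q,\ 0\le s<p\big)
\]
is bounded and holomorphic on $U$. So A\ref{A5} holds with $a=\chi$, $u=\xi$ and $\lambda_i$ the coefficients of $B_i$. In this case the residual in Proposition \ref{prop:key} is $g_i=e^\chi_{i0}$.

If $w$ is orthogonal to the $qh$ variables $\varepsilon_{l,-j}$ with $0\le j<h$, then $\|\phi_w\|_U\le\kappa\sigma^h\|w\|$. By \eqref{eq:key} and the min--max principle, $\bar\mu_{qh+1}(e^\chi)\le\kappa\sigma^{2h}$. The upper limit in part 1 is therefore at most $\sigma^{2/q}$, and we let $\sigma\downarrow\rho$. \qed

\subsection{Proof of part 2}

Let $F$ be an orthonormal basis of $\bS_0(y)\subset\bH_0$, so that $k_i=\Lambda_iF+g_i$. By Theorems \ref{thm:main} and \ref{thm:size}, $V(g)<\infty$, $r\ge q$, and the smallest eigenvalue of $\sum_{i\le n}\Lambda_i'\Lambda_i$ diverges. Write $\bar\mu=\bar\mu_1(g)$.

\paragraph{Step 1: the static factors are rational.}
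Lemma \ref{lem:vol} gives sets $I_n$ of $r$ indices such that
\[
F^{(n)}:=\Lambda_{I_n}^{-1}k_{I_n}=F+\Lambda_{I_n}^{-1}g_{I_n}\longrightarrow F.
\]
Let $\Pi_n=\prod_{i\in I_n}A_i$, a product of $rp$ factors $1-\alpha z$ with $|\alpha|\le\rho$. By \eqref{eq:ann}, $\Pi_n^\sharp(L^*)$ annihilates the entries of $F^{(n)}$. Along a subsequence, $\Pi_n$ converges to a real polynomial $\Pi$ of the same form. Then $\Pi^\sharp(L^*)$ annihilates the entries of $F$, so $F$ is rational with denominator $\Pi$.

It follows that $g_i$ has denominator $A_i\Pi$ and a numerator of degree less than $D=(r+1)p$. On the unit circle $(1-\rho)^D\le|A_i\Pi|\le(1+\rho)^D$. The Cauchy--Schwarz inequality applied to the numerator gives
\[
\sup_{|z|=1}\|g_i(z)\|^2\le D\Big(\frac{1+\rho}{1-\rho}\Big)^{2D}\|g_i\|^2.
\]
Summing over $i$ bounds $\tr f^n_{e^\chi}(\theta)$ uniformly in $n$ and $\theta$. So $e^\chi$ and $e=e^\chi+\xi$ are dynamically idiosyncratic.

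\paragraph{Step 2: the part inside the state space.}
Let $\mathbb X$ be the span of all $L^{*j}F_s$ with $j\ge0$ and $s\le r$. All vectors $L^{*j}F_s^{(n)}$ lie in the span of the $rp$ vectors $L^{*h}k_i$ with $h<p$ and $i\in I_n$. So any $rp+1$ of them have zero Gram determinant, and this passes to the limit. Hence $\dim\mathbb X\le rp$. Each $g_i$ is orthogonal to the $r$-dimensional space $\bS_0(y)\subset\mathbb X$. Summing over an orthonormal basis of $\mathbb X\ominus\bS_0(y)$ gives
\begin{equation}\label{eq:inside}
\sum_i\|P_{\mathbb X}g_i\|^2\le r(p-1)\bar\mu.
\end{equation}

\paragraph{Step 3: the part outside the state space.}
Since $\mathbb X$ is invariant under $L^*$, the space $\mathbb Y=\bH_0\ominus\mathbb X$ is invariant under $L$. The codimension of $L\mathbb Y$ in $\bH_0$ is $q+\dim\mathbb X$, so $\dim(\mathbb Y\ominus L\mathbb Y)=q$. Also $\bigcap_jL^j\mathbb Y=\{0\}$. The Wold decomposition therefore gives an isometry $R$ of $\bH_0$ onto $\mathbb Y$ with $RL=LR$. Regard $R$ as an operator on $\bH_0$. Its adjoint commutes with $L^*$ and vanishes on $\mathbb X$.

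Put $\ell_i=R^*g_i=R^*k_i$. Then $\|\ell_i\|=\|P_{\mathbb Y}g_i\|$ and $A_i^\sharp(L^*)\ell_i=0$, so Lemma \ref{lem:lag} applies to $\ell_i$. Let $c_j=\sum_i\|\ell_i[j]\|^2$ and $T=\sum_jc_j\le V(g)$. The entries of $\ell_i[j]$ are the covariances of $g_i$ with the $q$ unit vectors $R\varepsilon_{l,-j}$, so $c_j\le q\bar\mu$. Consequently
\[
T^2=\sum_jc_j\Big(c_j+2\sum_{h<j}c_h\Big)\le q\bar\mu\sum_j(2j+1)c_j\le q\bar\mu(2\tau-1)T.
\]
Thus $T\le q\bar\mu(2\tau-1)$. Adding \eqref{eq:inside} proves \eqref{eq:explicit}. \qed

\section{Proofs for Section \ref{sec:sharp}}\label{app:sharp}

\subsection{A preliminary lemma}

We use the case of one function in \citet[Theorem 5.9]{BM}. Assume \eqref{eq:DC}. Let $h$ be a real function of class $\mathcal C^M$ on a connected open set, not identically zero, and let $Y$ be a compact subset. Then there are a neighbourhood $O$ of $Y$ and a smooth proper surjection $\sigma:O'\to O$, a finite composite of blowings-up, with the following property. Near each point of the manifold $O'$, the function $h\circ\sigma$ is a monomial in suitable coordinates times a smooth function without zeros.

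\begin{lemma}\label{lem:dir}
Assume \eqref{eq:DC}. Let $g$ be a Hilbert-valued map of class $\mathcal C^M$ on an open set containing a compact set $Y$. Then $\{g(\zeta)/\|g(\zeta)\|:\zeta\in Y,\ g(\zeta)\ne0\}$ is relatively compact in norm.
\end{lemma}

\begin{proof}
The set $Y$ meets finitely many components of the domain. So we may assume that the domain is connected and that $g$ is not identically zero. Leibniz' rule and $M_jM_k\le M_{j+k}$ show that $h=\|g\|^2$ is of class $\mathcal C^M$. Take $\sigma$ as above, and put $G=g\circ\sigma$.

Work in a coordinate cube centred at a point of $\sigma^{-1}(Y)$. Since $h\ge0$, the exponents of the monomial are even. Thus $\|G(s)\|^2=s^{2\beta}\omega(s)$ with $\omega>0$. If $\beta_1>0$, then $G$ vanishes on $\{s_1=0\}$. Hence $G=s_1G_1$ with the smooth map
\[
G_1(s)=\int_0^1(\partial_1G)(\vartheta s_1,s_2,\dots)\,d\vartheta.
\]
By continuity, $\|G_1\|^2$ has the same form as $\|G\|^2$, with $\beta_1$ lowered by one.

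Repeating this in all coordinates gives $G=s^\beta\widetilde G$, where $\widetilde G$ is smooth and $\|\widetilde G\|^2=\omega>0$. Wherever $G\ne0$, we have $G/\|G\|=\pm\widetilde G/\|\widetilde G\|$. On a smaller closed cube these vectors lie in a compact set. Finitely many such cubes cover the compact set $\sigma^{-1}(Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qa}}

Assume (i), and let $a_i=\lambda_i\Phi(x_i)$ with $\Phi$ of class $\mathcal C^M$. Let $P$ be the projection on the closure of $\bW(a)$, so that $g_i=Pa_i=a_i-P_{\bS(a)}a_i$. Apply Lemma \ref{lem:dir} to $(\lambda,x)\mapsto P\lambda\Phi(x)$ with $Y=\{\|\lambda\|=1\}\times X$. It shows that the directions $g_i/\|g_i\|$ of the non-zero $g_i$ form a relatively compact subset of the closure of $\bW(a)$.

Hence there is a finite-dimensional space $\mathbb F\subset\bW(a)$ within distance $1/2$ of each of these directions. Then $\|P_{\mathbb F}g_i\|^2\ge\frac34\|g_i\|^2$ and $P_{\mathbb F}g_i=P_{\mathbb F}a_i$, so
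\[
V(g)\le\frac43\sum_i\|P_{\mathbb F}a_i\|^2<\infty.
\]
For $w$ in the closure of $\bW(a)$ we get $\sum_i\ip w{a_i}^2=\sum_i\ip w{g_i}^2<\infty$. So $\bW(a)$ is closed. Apart from the rate, the proofs of Theorems \ref{thm:main} and \ref{thm:size} use analyticity only through this closedness and $V(g)<\infty$. This proves (ii), (iii) and the stated extensions.

Now suppose that (i) fails. The numbers $\delta_k=M_{k-1}/(kM_k)$ are non-increasing and summable, and $(\delta_1\cdots\delta_k)^{-1}=k!M_k$. We use \citet[Theorem 1.3.5]{H83}: for every summable sequence $b_0\ge b_1\ge\dots>0$ there is a smooth function $\psi$, supported in $[0,\sum_kb_k]$, with $\int\psi=1$ and $|\psi^{(k)}|\le2^k/(b_0\cdots b_k)$ for all $k$.

Take $b_0=\eta$ and $b_k=\min(\eta,\delta_k)$. The length of the support tends to $0$ with $\eta$, and for fixed $\eta$ we have $b_k=\delta_k$ for all large $k$. After translation and multiplication by small constants, we obtain non-zero functions $\psi_j$, supported in $(2^{-j},2^{1-j})$, with $|\psi_j^{(k)}|\le2^{k-j}k!M_k$ for all $j\ge1$ and $k\ge0$. Thus
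\[
\Psi(x)=\sum_{j\ge1}\psi_j(x)\varepsilon_{-j}
\]
is of class $\mathcal C^M$ on $\mathbb R$.

Choose $x_j$ with $\psi_j(x_j)\ne0$. Let $v$ list $\Psi(x_j)=\psi_j(x_j)\varepsilon_{-j}$ exactly $\lceil j/\psi_j(x_j)^2\rceil$ times. Each lag of $\varepsilon$ is loaded by finitely many $v_i$, and $\bar\mu_1(v)=\infty$. The test panel satisfies A\ref{A5}$^M$ with $\Phi=(\varepsilon_0,\Psi)'$ and $X=[0,1]$. It violates both (ii) and (iii). \qed

\subsection{Proof of Proposition \ref{prop:equiv}}

If $V(e^\chi)<\infty$, then $e^\chi$ is statically idiosyncratic. By A\ref{A3} and Lemma \ref{lem:dual}(i), the projections \eqref{eq:proj} then form a canonical decomposition.

Conversely, suppose that all panels in the class have a canonical decomposition, and that one of them has $V(g)=\infty$, where $g_i=e^\chi_{i0}$. By Lemma \ref{lem:dual}, the space $\bW_0=\bW((\chi_{i0})_i)\cap\bH_0$ is closed and $g_i=P_{\bW_0}\chi_{i0}$. Since $V(g)=\infty$, this space has an infinite orthonormal basis $(w_l)$.

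For each $s$, the series $\sum_i\sum_{l\le s}\ip{w_l}{g_i}^2$ converges, whereas $\sum_i\min(1,\|g_i\|^2)$ diverges. So there is an index $i_s$ with $g_{i_s}\ne0$ and
\[
\sum_{l\le s}\ip{w_l}{g_{i_s}}^2\le2^{-s}\min(1,\|g_{i_s}\|^2).
\]
Form a new panel from all the original filters and, for each $s$, $N_s=\lceil s/\|g_{i_s}\|^2\rceil$ further copies of $k_{i_s}$. Add orthonormal idiosyncratic noise. This panel satisfies A\ref{A1} and A\ref{A3}, and its filters lie in $\mathcal K$.

For $s\ge l$, the copies of $k_{i_s}$ add at most $(s+1)2^{-s}$ to the sum of squared loadings of $w_l$. Thus every $w_l$ remains weakly loaded, and adding series creates no new weakly loaded variable. By Lemma \ref{lem:dual}(i), the static aggregation space is unchanged. The new weak common component therefore contains $N_s$ copies of $g_{i_s}$, and $N_s\|g_{i_s}\|^2\ge s$ for every $s$. It is not statically idiosyncratic, which is a contradiction. \qed

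\end{document}
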